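# Non-stationary limits of cyclic and almost cyclic conjugate gradient learning for feedforward neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cyclic and almost cyclic conjugate gradient learning (CCG and ACCG) compute the Polak–Ribière–Polyak (PRP) coefficient from one training sample at a time. This paper asks what happens when the residual of a sample is about to change sign. We show that the surface on which the sample is fitted exactly can act as a wall, which does not weaken as the learning rate tends to zero. Open sets of initial weights then converge to non-stationary points. Apart from borderline cases, we determine when an equilibrium on one wall traps CCG: its multiplier must lie between $-1/4$ and $2.6107\ldots$, and an explicit matrix must be stable. For large noisy training sets, the number of traps is asymptotically at least Poisson, with an explicit mean. For a linear neuron with inputs on a sphere, the probability of a trap tends to one as the dimension grows. On an open set of training sets, ACCG fails for every sequence of sample orders. The existing convergence theorem for both methods is therefore false as stated. Changing one index in the algorithm restores convergence.

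*Keywords:* Deterministic convergence, conjugate gradient, PRP, incremental learning, non-stationary limit

## 1. Introduction

A feedforward network is commonly trained by reducing a sum of squared residuals, one sample at a time. The samples may be visited in a fixed order (cyclic learning) or rearranged after every pass (almost cyclic learning). For steepest descent with suitable diminishing learning rates, the accumulation points of incremental training are stationary points of the error (Mangasarian & Solodov, 1994; Bertsekas & Tsitsiklis, 2000).

The PRP method (Polak & Ribière, 1969; Polyak, 1969) adds an adaptive multiple of the previous direction to the negative gradient. In batch mode it can fail with exact line searches (Powell, 1984), which motivates truncating the coefficient at zero (Gilbert & Nocedal, 1992). It converges with a small constant step (Dai, 2011). Its incremental use goes back to Cichocki et al. (1997). Wang, Wu, & Zurada (2011) formulated the algorithms CCG and ACCG studied here. Their Theorem 3.2 asserts that, with bounded weights and small diminishing rates, both algorithms drive the gradient of the error to zero.

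There is a good reason to expect this. Wherever the sample gradients are nonzero, the PRP coefficient is of the order of the learning rate. The method is then a small perturbation of incremental steepest descent. Wang, Wu, & Zhang (2024) make a similar observation for decentralized PRP.

However, a sample gradient vanishes on the whole hypersurface where that sample is fitted exactly, and training normally has to cross such hypersurfaces. We therefore ask:

*Can CCG and ACCG get past an exactly fitted sample, and if they cannot, where do they go?*

We know of no earlier treatment of this question. The contributions are as follows.

**A) We identify the limits of CCG, and find the sharp range in which one exactly fitted sample traps it.**

Non-stationary limits are known for Adam (Reddi, Kale, & Kumar, 2018) and for stochastic Polyak steps (Orvieto, Lacoste-Julien, & Loizou, 2022). Those methods have a biased mean update on open sets of weights. The bias of CCG is concentrated on hypersurfaces in the small-step limit, so an expansion at a generic point does not reveal it.

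**B) Traps occur for ordinary random data.**

For noisy observations of a smooth network with nondegenerate information matrix, we prove a Poisson lower bound on the number of traps. It does not depend on the noise level.

**C) Rearranging the samples does not remove the obstruction.**

For a three-layer network and an open set of training sets, the gradient stays bounded away from zero under every sequence of permutations.

**D) A different denominator restores convergence.**

This part needs no new technique. It identifies an algorithm to which the argument of Wang, Wu, & Zurada (2011) does apply.

Section 2 describes the algorithms, Section 3 states the results, and Section 4 proves them. Section 5 concludes.

## 2. Algorithms

### 2.1. The PRP Coefficient

For a new gradient $g$ and an old gradient $h\ne0$, the PRP coefficient is $B(g,h)=g\cdot(g-h)/\|h\|^2$. We use it in the form

$$
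B(h+e,h)=\frac{h\cdot e+\|e\|^2}{\|h\|^2}\ge-\frac14, \tag{1}
$$

where the inequality follows by completing the square.

### 2.2. CCG and ACCG

Let $\{x^i,O^i\}_{i=0}^{J-1}\subset\mathbb R^p\times\mathbb R$ be the training set. Sample indices are read modulo $J$. A three-layer network with activations $\psi,f$ and weight vector $w=(u,v_1,v_2,\ldots)\in\mathbb R^D$ has output

$$
y(w,x)=f\Big(\sum_l u_l\,\psi(v_l\cdot x)\Big).
$$

Only the smoothness of $y$ matters below, so other architectures are also covered. Write

$$
r_i(w)=y(w,x^i)-O^i,\qquad E_i=\tfrac12r_i^2,\qquad g_i=\nabla E_i=r_i\nabla r_i,\qquad E=\sum_iE_i .
$$

Let $i_k$ be the sample used at step $k$. For CCG, $i_{mJ+j}=j$. For ACCG, $(i_{mJ},\ldots,i_{mJ+J-1})$ is a permutation of the samples for each $m$. Cycle $m$ uses the learning rate $\eta_m>0$, and we put $\alpha_k=\eta_{\lfloor k/J\rfloor}$. Both algorithms are

$$
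w^{k+1}=w^k+\alpha_kd^k,\qquad d^k=-g_{i_k}(w^k)+\beta_kd^{k-1}, \tag{2}
$$

with $\beta_0=0$, $d^{-1}=0$ and

$$
\beta_k=B\big(g_{i_k}(w^k),\,g_{i_k}(w^{k-1})\big),\qquad k\ge1. \tag{3}
$$

These are formulae (24)–(26) and (32)–(34) of Wang, Wu, & Zurada (2011). A run *breaks down* if a denominator in (3) vanishes.

We call a schedule $\{\eta_m\}$ *$\epsilon$-slow* if $\sum_m\eta_m=\infty$ and the numbers

$$
\epsilon_m=\eta_m+|\eta_{m+1}/\eta_m-1|
$$

are at most $\epsilon$ and tend to zero. For example, $\eta_m=c(m+m_0)^{-\gamma}$ with $0<\gamma\le1$ is $\epsilon$-slow for large $m_0$.

## 3. Main Results

A point $w^*$ is a *trap* of CCG if every neighborhood $N$ of $w^*$ contains a nonempty open set $U$ with the following property. There is $\epsilon>0$ such that, for every $\epsilon$-slow schedule, every run starting in $U$ avoids breakdown, stays in $N$, and converges to $w^*$.

A linear map is *positive stable* if all its eigenvalues have positive real part. This holds vacuously on the zero space. Define

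$$
\lambda^*=\min_{t>0}\Big(t+\frac1t+\frac1{t^2}\Big)=2.6107\ldots \tag{4}
$$

The minimum is attained at the real root of $t^3=t+2$.

Assumption (A1) is in force throughout. Each of the other assumptions belongs to one theorem.

**(A1)** The output $y$ is $C^2$ in $(w,x)$.

**(A2)** The point $w^*$ satisfies $r_j(w^*)=0$ and $g_i(w^*)\ne0$ for $i\ne j$. With $n=\nabla r_j(w^*)$ and $b=g_{j-1}(w^*)$, we have $n\cdot b\ne0$ and

$$
\nabla E(w^*)+\lambda b=0\quad\text{for some }\lambda\ne0 .
$$

In particular, $w^*$ is not stationary. In this situation we write

$$
P=I-\frac{b\,n^T}{n\cdot b},\qquad H=\nabla^2(E+\lambda E_{j-1})(w^*),\qquad A=PH|_{n^\perp}.
$$

**(A3)** The inputs are i.i.d. with compact support $\mathcal X$, and $O^i=y(\bar w,x^i)+\xi_i$. The $\xi_i$ are i.i.d. $N(0,s^2)$ with $s>0$, independent of the inputs. The vector $a(x)=\nabla_wy(\bar w,x)$ is nonzero on $\mathcal X$, and $\Sigma=\mathbb E[a(x)a(x)^T]$ is positive definite.

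**(A4)** The function $\sum_{i=1}^{J-1}E_i$ has a stationary point $\hat w$ with positive definite Hessian $\hat H$. The vector $n=\nabla_wy(\hat w,x^0)$ is an eigenvector of $\hat H$, and $n\cdot g_i(\hat w)\ne0$ for $1\le i<J$.

**Theorem 3.1.** *Let $\sum_m\eta_m=\infty$, and let a CCG run with bounded directions $d^k$ converge to $w^*$. Suppose that $Z=\{j:g_j(w^*)=0\}$ contains no two cyclically consecutive indices. Then*

$$
\nabla E(w^*)+\sum_{j\in Z}\lambda_j\,g_{j-1}(w^*)=0\quad\text{for some }\lambda_j\ge-\tfrac14 . \tag{5}
$$

Thus an exactly fitted sample can change the weight of its predecessor in the error function. The next theorem says when this traps the algorithm.

**Theorem 3.2.** *Assume (A2).*

*a. If $-1/4<\lambda<\lambda^*$ and $A$ is positive stable, then $w^*$ is a trap. For each $N$ there is $\delta>0$ such that $U$ may be any nonempty open set whose closure lies in*

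$$
\{w:\ \|w-w^*\|<\delta,\quad r_j(w)\;n\cdot\nabla E(w^*)>0\}. \tag{6}
$$

*The directions along these runs are bounded.*

*b. If $\lambda<-1/4$ or $\lambda>\lambda^*$, then $w^*$ is not a trap.*

*c. If $-1/4<\lambda<\lambda^*$ and $A$ has an eigenvalue with negative real part, then $w^*$ is not a trap.*

**Theorem 3.3.** *Assume (A3). Let $a,a'$ be independent copies of $a(x)$. Let $S$ be the event that $a\cdot a'\ne0$ and $\big(I-a'a^T/(a\cdot a')\big)\Sigma$ is positive stable on $a^\perp$. Then*

$$
\mu:=\frac{\lambda^*+1/4}{\pi}\;\mathbb E\big[\,|a\cdot\Sigma^{-1}a'|\,\mathbf 1_S\big]>0,
$$

*and for every integer $q\ge1$,*

$$
\liminf_{J\to\infty}\mathbb P(\text{CCG has at least }q\text{ non-stationary traps})\ge\mathbb P(\mathrm{Poisson}(\mu)\ge q). \tag{7}
$$

**Theorem 3.4.** *Assume (A4). Put $O^0=y(\hat w,x^0)+\tau$, and then perturb every input and label by at most $\tau^2$. For all sufficiently small $\tau>0$ there is an open ball $U$ with the following property. For every $w^0\in U$, every $\tau^3$-slow schedule and every sequence of permutations, the ACCG run avoids breakdown, is bounded, and satisfies*

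$$
r_0(w^k)>0\ \text{ for all }k,\qquad r_0(w^k)\to0,\qquad \inf_k\|\nabla E(w^k)\|>0. \tag{8}
$$

**Theorem 3.5.** *Replace the denominator $\|g_{i_k}(w^{k-1})\|^2$ of (3) by $\|g_{i_{k-1}}(w^{k-1})\|^2$, with $\beta_k=0$ if the latter vanishes. Suppose that the weights stay in a compact convex set on which every $g_i$ is $L$-Lipschitz. If $\eta_m\le1/(4L)$, $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$, then for every sequence of permutations $E(w^k)$ converges and $\nabla E(w^k)\to0$.*

Four remarks explain these results.

**(I). Examples.** Take $y=w\in\mathbb R$ and the labels $1,0,-2$ in this order. The point $w^*=0$ satisfies (A2) with $j=1$ and $\lambda=1$. So CCG is trapped at the median $0$, while the only stationary point is the mean $-1/3$.

For a three-layer example, take $y=u\tanh(vx)$ at the point $(u,v)=(1,1)$. Its gradient there is $a(x)=(\tanh x,\ x/\cosh^2x)$, whose slope $2x/\sinh 2x$ is strictly decreasing for $x>0$. Use the ordered samples

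$$
(1,\tanh1+1),\quad(1,\tanh1),\quad(1,\tanh1-2),\quad(2,\tanh2+1),\quad(2,\tanh2-1).
$$

Then (A2) holds with $j=1$, $n=-b=a(1)$ and $\lambda=1$. The matrix $H=4a(1)a(1)^T+2a(2)a(2)^T$ is positive definite and $P$ is an orthogonal projection. Hence $(1,1)$ is a trap.

Every trap given by Theorem 3.2a survives small changes of the data. Indeed, invertibility of $A$ makes the Jacobian of the system $\nabla E+\lambda g_{j-1}=0$, $r_j=0$ in $(w,\lambda)$ invertible. The implicit function theorem applies, and the other conditions are open.

For (A4), use the same network and point with the four samples $(x,\tanh x\pm1)$, $x=1,2$. The matrix $\hat H=2a(1)a(1)^T+2a(2)a(2)^T$ preserves the cone spanned by $a(1)$ and $a(2)$. It therefore has an eigenvector $a(x^0)$ with $x^0\in[1,2]$. All products $a(x^0)\cdot a(x^i)$ are positive, so (A4) holds.

**(II). The earlier theorem.** The three-layer examples, with $\eta_m=1/(m+m_0)$ and large $m_0$, satisfy the hypotheses for weak convergence in Theorem 3.2 of Wang, Wu, & Zurada (2011). They violate its conclusion (44). The gap is in their Lemma 4.9, whose induction step (64) uses sample $j$ where the algorithm uses sample $j+1$.

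Two usual safeguards do not help. For $\lambda>0$, Theorem 3.2a remains true with $\max\{\beta_k,0\}$ in place of $\beta_k$. The coefficient (12) below is then positive, and only upper bounds on the absolute values of the other coefficients are used. A fixed cap on $|\beta_k|$ is never active in Theorem 3.4 for small $\tau$, since its proof gives $|\beta_k|=O(1/R)$ with $R$ as large as we wish.

**(III). Frequency and size of the traps.** Consider a linear neuron $y=w\cdot x$ with inputs uniform on the unit sphere of $\mathbb R^p$. Here $\Sigma=I/p$ and $S$ has probability one, so

$$
\mu=(0.910\ldots)\,p\,\mathbb E|x\cdot x'|\sim(0.726\ldots)\sqrt p\qquad(p\to\infty).
$$

The bound $1-e^{-\mu}$ on the probability of a trap exceeds $0.59$ already for $p=1$, and tends to one with $p$. The traps constructed for Theorem 3.3 lie within $O(1/J)$ of a local minimizer, and $\|\nabla E\|$ there is of the size of one sample gradient. They prevent exact convergence but need not harm prediction.

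**(IV). Scope.** Theorem 3.2 is local. It does not treat the endpoints of the interval, the borderline spectral case, or intersections of several walls. For $\lambda>\lambda^*$ it shows that capture is no longer guaranteed, although particular runs might still converge to $w^*$.

## 4. Proofs

Subsection 4.1 treats CCG, Subsection 4.2 random data, and Subsection 4.3 ACCG and the modified algorithm. The letters $c,C$ denote positive constants that may change from line to line.

### 4.1. Limits and Traps of CCG

For the two lemmas, assume (A2) and translate so that $w^*=0$. Put

$$
\sigma=-n\cdot b,\qquad \rho(w)=r_j(w)/\sigma .
$$

Since $n\cdot\nabla E(0)=\lambda\sigma$, the side of the wall selected in (6) is $\{\lambda\rho>0\}$.

The $C^1$ vector field $g_{j-1}$ is transversal to $n^\perp$ at $0$. For $w$ near $0$, let $\zeta(w)$ be the point where its local integral curve through $w$ meets $n^\perp$. The map $\zeta$ is $C^1$, with $D\zeta(0)=P$ and $\ker D\zeta(w)=\mathbb R\,g_{j-1}(w)$. Moreover,

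$$
w=\zeta(w)-\rho(w)b+o(\|w\|),
$$

so $(\rho,\zeta)$ are local coordinates.

Let $k_m$ be the step of cycle $m$ at which sample $j-1$ is used. Define

$$
z_m=w^{k_m},\qquad\rho_m=\rho(z_m),\qquad\zeta_m=\zeta(z_m),\qquad t_m=\rho_m/\eta_m,
$$

$$
\phi(t)=t^{-1}+t^{-2},\qquad F(t)=t+\phi(t)-\lambda .
$$

The first lemma shows that the distance to the wall, measured in learning rates, approximately follows the map $F$. This map does not involve the learning rate.

**Lemma 4.1.** *Fix $t_{\min}>0$. There are $\delta_1,C>0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ for which the following holds. Let the schedule be $\delta_1$-slow and let $\|w^0\|\le\delta_1$. Then $z_0=w^0+O(\eta_0)$ is defined. If $\|z_l\|\le\delta_1$ and $|t_l|\ge t_{\min}$ for all $l\le m$, then the run is defined up to $z_{m+1}$, with directions bounded by $C$. Furthermore, $|\beta_{k_m+1}|\le C/|t_m|$ and*

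$$
z_{m+1}=z_m-\eta_m\big(\nabla E(z_m)+\beta_{k_m+1}\,g_{j-1}(z_m)\big)+O(\eta_m\epsilon_m), \tag{9}
$$

$$
\big|\rho_{m+1}-\rho_m-\eta_m(\phi(t_m)-\lambda)\big|\le\eta_m\,\omega(\|z_m\|+\epsilon_m), \tag{10}
$$

$$
\big\|\zeta_{m+1}-\zeta_m+\eta_mD\zeta(z_m)\nabla E(z_m)\big\|\le\eta_m\,\omega(\epsilon_m). \tag{11}
$$

PROOF. Work in a fixed small closed ball about $0$. On it all $g_i$ are Lipschitz and bounded by some $G$. Also $\|g_i\|\ge c$ for $i\ne j$, and $\|g_j\|\ge c|\rho|$.

Suppose that $i_k\ne j$ and $\|d^{k-1}\|\le M$. By (1), $|\beta_k|\le C_M\alpha_{k-1}$. Hence

$$
d^k=-g_{i_k}(w^k)+O(\alpha_{k-1}),
$$

and $\|d^k\|\le G+1$ if $\delta_1$ is small in terms of $M$.

Suppose next that $k=k_l+1$, so that $i_k=j$. The preceding sample is not $j$, so $\|d^{k-1}\|\le G+1$. Now (1) gives

$$
|\beta_k|\le C(|t_l|^{-1}+t_l^{-2})\le C'/|t_l|,
$$

where $C'$ is independent of $M$. Take $M=(G+1)(1+C'/t_{\min})$, and then take $\delta_1$ small. Since $d^0=-g_0(w^0)$, induction shows that the directions are bounded by $M$, the iterates stay in the ball, and no denominator vanishes.

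The $J$ steps from $z_m$ to $z_{m+1}$ use every sample once. They have rates $\eta_m(1+O(\epsilon_m))$ and take place within $O(\eta_m)$ of $z_m$. Adding them gives (9).

Let $o(1)$ denote terms that tend to zero with $\|z_m\|+\epsilon_m$. Since $Dg_j(0)=nn^T$ and $d^{k_m}=-b+o(1)$,

$$
g_j(z_m)=\rho_m(\sigma n+o(1)),\qquad g_j(w^{k_m+1})-g_j(z_m)=\eta_m(\sigma n+o(1)).
$$

Substitution into (1) yields

$$
\beta_{k_m+1}=\frac{1+o(1)}{t_m}+\frac{1+o(1)}{t_m^2}. \tag{12}
$$

By (9), $z_{m+1}-z_m=\eta_m\big((\lambda-\phi(t_m))b+o(1)\big)$. Since $\nabla\rho(0)\cdot b=-1$, we obtain (10).

Finally, apply $\zeta$ to (9). Its derivative is uniformly continuous and annihilates $g_{j-1}$, which gives (11). □

**Lemma 4.2.** *Let $-1/4<\lambda<\lambda^*$. Put $\mathcal T=[(\lambda^*-\lambda)/2,\infty)$ if $\lambda>0$, and $\mathcal T=(-\infty,-2]$ if $\lambda<0$. Take $t_{\min}=\min_{t\in\mathcal T}|t|$ in Lemma 4.1, and decrease $\delta_1$ if necessary. If $t_0\in\mathcal T$ and $\|z_l\|\le\delta_1$ for $l\le m$, then $t_0,\ldots,t_{m+1}\in\mathcal T$ and*

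$$
|\rho_{m+1}|\le\max\big\{|\rho_m|-\tfrac12|\lambda|\eta_m,\ C\eta_m\big\}. \tag{13}
$$

PROOF. By (10),

$$
t_{m+1}=\frac{\eta_m}{\eta_{m+1}}\big(F(t_m)+e_m\big),\qquad|e_m|\le\omega(2\delta_1).
$$

If $\lambda>0$, then $F\ge\lambda^*-\lambda$ on $(0,\infty)$ by (4). If $\lambda<0$, then $F$ increases on $(-\infty,-2]$, so $F\le-2-(\lambda+1/4)$ there. In both cases $F$ maps $\mathcal T$ into itself with a positive margin. For small $\delta_1$, induction gives $t_{m+1}\in\mathcal T$.

Choose $t_{\max}$ so that $|\phi(t)|\le|\lambda|/4$ for $|t|\ge t_{\max}$, and require $\omega(2\delta_1)\le|\lambda|/4$. Both $\rho_m$ and $\rho_{m+1}$ have the sign of $\lambda$. If $|t_m|\ge t_{\max}$, then (10) gives the first bound in (13). Otherwise $F(t_m)$ is bounded, which gives the second. □

**Proof of Theorem 3.1.** Along the steps with $i_k\notin Z$, formula (3) gives $\beta_k\to0$. Hence $d^k=-g_{i_k}(w^*)+o(1)$ at these steps.

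If $i_k=j\in Z$, then $j-1\notin Z$, so $d^{k-1}\to-g_{j-1}(w^*)\ne0$ along such steps. The product $\beta_kd^{k-1}=d^k+g_j(w^k)$ is bounded, so $\beta_k$ is bounded. Therefore

$$
w^{(m+1)J}-w^{mJ}=-\eta_m\Big(\nabla E(w^*)+\sum_{j\in Z}\beta_{mJ+j}\,g_{j-1}(w^*)+o(1)\Big).
$$

Sum over $m\le M$ and divide by $\sum_{m\le M}\eta_m$. The left side tends to zero. Along a subsequence, the weighted averages of $\beta_{mJ+j}$ converge to numbers $\lambda_j$, and $\lambda_j\ge-1/4$ by (1). This proves (5). □

**Proof of Theorem 3.2a.** Since $A$ is positive stable, Lyapunov's theorem gives an inner-product norm $\|\cdot\|_*$ on $n^\perp$ and $\kappa>0$ such that

$$
\|(I-\eta A)v\|_*\le(1-2\kappa\eta)\|v\|_*
$$

for small $\eta>0$. Also,

$$
\begin{aligned}
D\zeta(z)\nabla E(z)&=D\zeta(z)\nabla(E+\lambda E_{j-1})(z)=PHz+o(\|z\|)\\
&=A\zeta(z)+O(|\rho(z)|)+o(\|\zeta(z)\|).
\end{aligned}
$$

After decreasing $\delta_1$, inequality (11) therefore gives

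$$
\|\zeta_{m+1}\|_*\le(1-\kappa\eta_m)\|\zeta_m\|_*+C\eta_m\big(|\rho_m|+\omega(\epsilon_m)\big). \tag{14}
$$

Let the closure of $U$ lie in (6). Then $\lambda\rho$ has a positive lower bound on $U$. For small $\epsilon$, every run from $U$ with an $\epsilon$-slow schedule thus has $t_0\in\mathcal T$.

As long as $\|z_l\|\le\delta_1$ for $l\le m$, inequality (13) gives $|\rho_{m+1}|\le\max\{|\rho_0|,C\epsilon\}$. Together with (14), this yields

$$
\|z_{m+1}\|\le C\big(|\rho_{m+1}|+\|\zeta_{m+1}\|_*\big)\le C\big(\delta+\epsilon+\omega(\epsilon)\big).
$$

For small $\delta$ and $\epsilon$, the right side is below $\delta_1$, so the estimates hold for all $m$. The intermediate iterates are within $C\eta_m$ of $z_m$. Hence the whole run stays in $N$ if $\delta$ and $\epsilon$ are small enough.

Iterating (13) gives, for $m>l$,

$$
|\rho_m|\le\max\Big\{|\rho_l|-\tfrac12|\lambda|\sum_{i=l}^{m-1}\eta_i,\ \ C\sup_{i\ge l}\eta_i\Big\}. \tag{15}
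$$

Thus $\rho_m\to0$. Now (14) and $\sum\eta_m=\infty$ give $\zeta_m\to0$. Consequently $w^k\to0$. □

**Proof of Theorem 3.2b.** Suppose that $0$ is a trap. Take a small ball $N$, with corresponding $U$ and $\epsilon$. We may decrease $\epsilon$ freely.

We first show, for any $\lambda\ne0$, that

$$
U\subset\{\lambda\rho>0\}. \tag{16}
$$

Let $\lambda\rho(w^0)<0$. Choose $t_{\max}$ as in the proof of Lemma 4.2, and use it as the lower bound on $|t_m|$ in Lemma 4.1. For small $\epsilon$, we have $\lambda\rho_0<0$ and $|\rho_0|\ge t_{\max}\epsilon$. By (10) and induction, $\rho_m$ keeps its sign and $|\rho_{m+1}|\ge|\rho_m|+|\lambda|\eta_m/2$ while the run remains in $N$. So the run leaves $N$, and $w^0\notin U$. Since $U$ is open, (16) follows.

If $\lambda>\lambda^*$, let $t_c$ be the minimizer in (4), so that $F(t_c)=\lambda^*-\lambda<0$. If $\lambda<-1/4$, let $t_c=-1/2$, so that $F(t_c)=3/2-\lambda>0$. The function $\phi$ decreases on $(0,\infty)$ and is always at least $-1/4$. In both cases, therefore,

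$$
\lambda F(t_c)<0,\qquad \operatorname{sgn}(\lambda)\,(\lambda-\phi(t))\ge c>0\quad\text{whenever }t/t_c\ge1. \tag{17}
$$

Use Lemma 4.1 with $t_{\min}=|t_c|$. We take $N$ and $\epsilon$ so small that the factor $\omega$ in (10) is below both $|F(t_c)|$ and $c/2$.

Fix $w^0\in U$ and an $\epsilon$-slow schedule. The scaled schedules $\{\theta\eta_m\}$, $0<\theta\le1$, are also $\epsilon$-slow, so none of their runs breaks down. At $\theta=0$ the iteration is also defined, and stays at $w^0$. Hence $\rho_m(\theta)$ is continuous on $[0,1]$. It never vanishes, because $\rho_m=0$ causes breakdown. Thus $\lambda\rho_m(\theta)>0$ for all $m$ and $\theta$, and $t_m(\theta)/t_c\to+\infty$ as $\theta\to0$.

We claim that $t_m(\theta)/t_c>1$ for all $m$ and all $\theta>0$. Otherwise, take the first $m$ for which this fails. By continuity, $t_m(\theta)=t_c$ for some $\theta$. Then (10) and (17) give $\lambda\rho_{m+1}(\theta)<0$, a contradiction.

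With $\theta=1$, the claim, (10) and (17) give $|\rho_{m+1}|\le|\rho_m|-c\eta_m/2$ for every $m$. This contradicts $\sum\eta_m=\infty$. □

**Proof of Theorem 3.2c.** On the wall $\mathcal M=\{r_j=0\}$ near $0$, consider the tangent vector field

$$
X=-\nabla E+\frac{\nabla r_j\cdot\nabla E}{\nabla r_j\cdot g_{j-1}}\,g_{j-1}.
$$

This is the usual boundary field of an obliquely reflected flow (cf. Lions & Sznitman, 1984). It is $C^1$ and is unchanged when $E$ is replaced by $E+\lambda E_{j-1}$. Hence $X(0)=0$, and its linearization is $-A$.

Suppose that $0$ is a trap, take $N$ small, and fix $w^0\in U$. Use the schedules $\{\theta\eta_m\}$ with $\theta\to0$, and interpolate the points $z_m$ linearly at the times $\theta\sum_{l<m}\eta_l$. By (16), Lemmas 4.1 and 4.2 apply for all $m$ when $\theta$ is small. The curves are uniformly Lipschitz, so a subsequence converges locally uniformly to a curve $z:[0,\infty)\to\overline N$ with $z(0)=w^0$.

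By (9) and the bound $|\beta_{k_m+1}|\le C/|t_m|$, this curve satisfies $\dot z=-\nabla E(z)$ off $\mathcal M$. By (15), it reaches $\mathcal M$ in finite time and remains there. By (11), $\dot z+\nabla E(z)\in\ker D\zeta(z)=\mathbb R\,g_{j-1}(z)$ almost everywhere. After reaching the wall, it therefore satisfies $\dot z=X(z)$.

The gradient flow is transversal to $\mathcal M$. Its hitting points from $U$ therefore contain a relatively open subset of $\mathcal M$, all of whose forward $X$-orbits stay in $\overline N$.

We apply the center-stable manifold theorem (Shub, 1987, Theorem III.7) to the time-one map of $X$. It states that if the derivative of a $C^1$ local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one, then the points whose forward orbits stay in a small neighborhood lie in a submanifold of positive codimension. This contradicts the preceding paragraph. □

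### 4.2. Traps for Random Training Sets

**Proof of Theorem 3.3.** For $(x,x',\xi')\in\mathcal X^2\times\mathbb R$, put

$$
\chi=\xi'\,a(x)\cdot\Sigma^{-1}a(x').
$$

The set $\mathcal O$ on which $S$ holds and $\chi\ne0$ is relatively open. It contains $(x,x,\xi')$ for $\xi'\ne0$, since the compression of $\Sigma$ to $a(x)^\perp$ is positive definite. So $\mathcal O$ has positive probability, and $\mu>0$.

Fix a compact set $\mathcal K\subset\mathcal O$ and a finite union $\mathcal I$ of compact intervals in $(-1/4,0)\cup(0,\lambda^*)$. Write $a_i=a(x^i)$.

*Step 1. Separating the nearly fitted samples.* Put $\delta=J^{-2/5}$ and $T=\{i:|\xi_i|\le\delta\}$, so that $|T|=O_{\mathbb P}(J\delta)$. Let $\mathcal F$ be the $\sigma$-field generated by the inputs, the set $T$, and the $\xi_i$ with $i\notin T$. Given $\mathcal F$, the remaining $\xi_i$ are independent and symmetric, with density $(1+o(1))/(2\delta)$ on $[-\delta,\delta]$.

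Let $\tilde E$ be the error obtained by replacing $\xi_i$ with $0$ for $i\in T$. Let $\mathcal B$ be the ball of radius $J^{-9/20}$ about $\bar w$. The law of large numbers and uniform continuity of the derivatives of $y$ show that $J^{-1}\nabla^2E$ and $J^{-1}\nabla^2\tilde E$ converge to $\Sigma$ uniformly on $\mathcal B$, in probability. Also $\nabla\tilde E(\bar w)=O_{\mathbb P}(\sqrt J)$.

With probability tending to one, $\tilde E$ is therefore strongly convex on $\mathcal B$ and has a unique stationary point $\tilde w$ there. Set $\tilde w=\bar w$ when there is no such unique point. Then $\tilde w$ is $\mathcal F$-measurable and $\tilde w-\bar w=O_{\mathbb P}(J^{-1/2})$. The numbers $\Delta_i=y(\tilde w,x^i)-y(\bar w,x^i)$ are $\mathcal F$-measurable and uniformly $o(\delta)$. Moreover,

$$
\nabla E(\tilde w)-\nabla\tilde E(\tilde w)=-\sum_{i\in T}\xi_i\nabla_wy(\tilde w,x^i)
$$

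has conditional second moment $O(|T|\delta^2)=O_{\mathbb P}(J^{-1/5})$. Thus $\nabla E(\tilde w)\to0$ in probability.

In Steps 2 and 3, all terms $o(1)$ are bounded by a deterministic sequence $\gamma_J\to0$, uniformly in $i,j,\lambda$, on an event whose probability tends to one.

*Step 2. Constructing the points.* Call $j\in T\setminus\{0\}$ *eligible* if $(x^j,x^{j-1},\xi_{j-1})\in\mathcal K$, and let $\chi_j$ be the corresponding value of $\chi$. On $\mathcal K$, both $|\chi|$ and $|\xi'|$ are bounded above and away from zero. For large $J$, eligibility therefore forces $j-1\notin T$. Hence the eligible indices and their values $\chi_j$ are $\mathcal F$-measurable.

For eligible $j$ and $|\lambda|\le3$, the function $E+\lambda E_{j-1}$ has Hessian $J(\Sigma+o(1))$ on $\mathcal B$. Its gradient at $\tilde w$ is $-\lambda\xi_{j-1}a_{j-1}+o(1)$. So it has a unique stationary point in $\mathcal B$, which is continuous in $\lambda$ and satisfies

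$$
w_j(\lambda)=\tilde w+J^{-1}\big(\lambda\xi_{j-1}\Sigma^{-1}a_{j-1}+o(1)\big).
$$

For every sample $i$, it follows that

$$
J\,r_i(w_j(\lambda))=J(\Delta_i-\xi_i)+\lambda\xi_{j-1}\,a_i\cdot\Sigma^{-1}a_{j-1}+o(1). \tag{18}
$$

Call an eligible $j$ *successful* if $\Lambda_j:=J(\xi_j-\Delta_j)/\chi_j\in\mathcal I$. For $i=j$, the right side of (18) is $\chi_j(\lambda-\Lambda_j)+o(1)$. For successful $j$, the intermediate value theorem gives $\lambda_j=\Lambda_j+o(1)$ such that $r_j$ vanishes at $w_j^*=w_j(\lambda_j)$. For large $J$, we have $\lambda_j\in(-1/4,0)\cup(0,\lambda^*)$.

*Step 3. Verifying that they are traps.* If $i\notin T$, then $r_i(w_j^*)\ne0$ by (18). If $i\in T\setminus\{j\}$, the equation $r_i(w_j^*)=0$ confines $\xi_i$ to an interval of length $O(\gamma_J/J)$ determined by $\mathcal F$ and $\xi_j$. The conditional probability of this confinement for some successful $j$ and some $i$ is at most

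$$
|T|^2\,O\Big(\frac1{J\delta}\Big)\,O\Big(\frac{\gamma_J}{J\delta}\Big),
$$

which tends to zero in probability. Also $\nabla r_i=a_i+o(1)\ne0$ on $\mathcal B$. Thus, with probability tending to one, $g_i(w_j^*)\ne0$ for all successful $j$ and all $i\ne j$. In particular, the points $w_j^*$ are distinct.

At $w_j^*$ we have

$$
n=a_j+o(1),\qquad b=-\xi_{j-1}a_{j-1}+o(1),\qquad H/J=\Sigma+o(1).
$$

By compactness of $\mathcal K$, it follows that $n\cdot b\ne0$ and that $A$ is positive stable. Theorem 3.2a shows that each $w_j^*$ is a non-stationary trap.

*Step 4. Counting.* Given $\mathcal F$, the eligible indices succeed independently, with probabilities

$$
p_j=(1+o(1))\frac{|\mathcal I|\,|\chi_j|}{2J\delta}.
$$

These tend to zero uniformly. The sum of $|\chi_j|$ over eligible $j$ is a sum of bounded, 1-dependent variables. Its variance is $O(J\delta)$, and its mean is

$$
(1+o(1))\frac{2J\delta}{s\sqrt{2\pi}}\,\mathbb E[|\chi|\mathbf 1_{\mathcal K}].
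$$

Hence, in probability,

$$
\sum_jp_j\to\mu_{\mathcal K,\mathcal I}:=\frac{|\mathcal I|\,\mathbb E[|\chi|\mathbf 1_{\mathcal K}]}{s\sqrt{2\pi}},\qquad\sum_jp_j^2\to0 .
$$

A sum of independent Bernoulli variables is within total variation distance $\sum p_j^2$ of the Poisson law with the same mean (Le Cam, 1960). So the number of successes converges in law to $\mathrm{Poisson}(\mu_{\mathcal K,\mathcal I})$.

Finally, let $\mathcal K$ and $\mathcal I$ exhaust their open sets. Since $\mathbb E|\xi'|/(s\sqrt{2\pi})=1/\pi$, we have $\mu_{\mathcal K,\mathcal I}\to\mu$. This proves (7). □

### 4.3. ACCG and the Modified Algorithm

Assume (A4), translate so that $\hat w=0$, and write $r=r_0$. We choose large numbers $R$ and $K$, and then let $\tau\to0$. The constants in $c$, $C$ and $O(\cdot)$ depend only on the network and the data in (A4). The terms $o(\cdot)$ refer to $\tau\to0$ with $R$ and $K$ fixed. They are uniform over the permitted perturbations, schedules and orders.

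For $\|w\|\le2K\tau$, Taylor expansion gives

$$
r(w)=n\cdot w-\tau+o(\tau),\qquad\nabla E(w)=\hat Hw+r(w)\,n+o(\tau). \tag{19}
$$

Since $n$ is an eigenvector of $\hat H$ with a positive eigenvalue, in this ball

$$
0\le r(w)\le2\tau\quad\Longrightarrow\quad c\tau\le n\cdot\nabla E(w)\le C\tau. \tag{20}
$$

A sample can be used twice in succession, at the end of one cycle and the start of the next. We therefore group the cycles in pairs. Put

$$
W_l=w^{2lJ},\qquad h_l=\eta_{2l}+\eta_{2l+1},\qquad\rho_l=r(W_l),\qquad t_l=\rho_l/h_l .
$$

We shall prove by induction that

$$
\|W_l\|\le K\tau,\qquad Rh_l\le\rho_l\le\tau. \tag{21}
$$

**Lemma 4.3.** *Let $R$ be large and $\tau$ small. If (21) holds up to index $l$, then the run is defined up to $W_{l+1}$, with directions bounded by $C$, and*

$$
W_{l+1}=W_l+h_l\big(-\nabla E(W_l)+Q_l+o(\tau)\big), \tag{22}
$$

*where $n\cdot Q_l\ge c/t_l$ and $\|Q_l\|\le C/t_l$.*

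PROOF. Let $G=1+\max_{i\ge1}\|g_i(0)\|$, evaluated for the unperturbed data. Consider a step $k$ in pair $l$, and suppose inductively that the earlier directions have norm at most $G$. Then $w^k$ and $w^{k-1}$ are within $Ch_l$ of $W_l$. At both points,

$$
r=\rho_l(1+O(1/R)). \tag{23}
$$

If $i_k\ne0$, then $\beta_k=O(h_l)$ and $d^k=-g_{i_k}(W_l)+O(h_l)$. In particular, $\|d^k\|\le G$.

If $i_k=0$ and $k\ge1$, we use $Dg_0=nn^T+o(1)$ and $\alpha_{k-1}=(1/2+o(1))h_l$ to obtain

$$
g_0(w^{k-1})=\rho_l\big(n+O(1/R)\big),\qquad g_0(w^k)-g_0(w^{k-1})=\frac{h_l}2\big((n\cdot d^{k-1})n+o(1)\big).
$$

Since $t_l\ge R$, formula (1) gives

$$
\beta_k=\frac{n\cdot d^{k-1}+O(1/R)}{2t_l},\qquad n\cdot\beta_kd^{k-1}=\frac{(n\cdot d^{k-1})^2+O(1/R)}{2t_l}. \tag{24}
$$

Thus $\|d^k\|=O(1/R)$, which is at most $G$ for large $R$. At $k=0$ there is no conjugate term. This completes the induction on $k$.

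Define $Q_l=h_l^{-1}\sum\alpha_k\beta_kd^{k-1}$, where the sum is over the two visits to sample $0$. Adding all steps of the pair gives (22), because $O(h_l)=o(\tau)$. By (24), $\|Q_l\|\le C/t_l$.

At least one of the two visits directly follows a sample $i\ne0$. Indeed, if sample $0$ opens the first cycle, it cannot also close that cycle. For such a visit, (A4) gives $(n\cdot d^{k-1})^2\ge c$. For large $R$, this dominates the errors in (24) from both visits. Hence $n\cdot Q_l\ge c/t_l$. □

**Proof of Theorem 3.4.** Let $U$ be the ball with center $3\tau n/(2\|n\|^2)$ and radius $\tau/(4\|n\|)$. By (19) and $h_0\le2\tau^3$, condition (21) holds at $l=0$ when $K\ge2/\|n\|$ and $\tau$ is small.

Assume (21) up to index $l$. The mean value theorem, (20) and Lemma 4.3 give

$$
\rho_{l+1}=\rho_l+h_l(\kappa_l-\Gamma_l),\qquad\frac c{t_l}\le\kappa_l\le\frac C{t_l},\qquad c\tau\le\Gamma_l\le C\tau. \tag{25}
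$$

We verify the three inequalities in (21) at index $l+1$.

First, if $t_l\ge R+1$, then $\rho_{l+1}/h_l\ge R+1-C\tau$. If $R\le t_l<R+1$, then $\rho_{l+1}/h_l\ge R+c/(R+1)-C\tau$. Since $h_l/h_{l+1}=1+o(1)$, both cases give $t_{l+1}\ge R$.

Second, either $\kappa_l\le\Gamma_l/2$ or $t_l\le C/\tau$. Consequently,

$$
\rho_{l+1}\le\max\{\rho_l-c\tau h_l,\ Ch_l/\tau\}\le\tau. \tag{26}
$$

Third, let $\Pi$ be the orthogonal projection onto $n^\perp$, and let $\nu>0$ be the least eigenvalue of $\hat H$. The matrices $\Pi$ and $\hat H$ commute. By (19) and (22),

$$
\|\Pi W_{l+1}\|\le(1-\nu h_l)\|\Pi W_l\|+h_l(\|Q_l\|+\tau).
$$

Choose a constant $C_1$ with $\|Q_l\|\le C_1\kappa_l$, and put $Y_l=\|\Pi W_l\|-C_1\rho_l$. Using (25) and $Y_l\le\|\Pi W_l\|$, we find

$$
Y_{l+1}\le(1-\nu h_l)Y_l+C\tau h_l .
$$

Hence $Y_{l+1}\le\max\{Y_0,C\tau/\nu\}$, and so $\|\Pi W_{l+1}\|\le C\tau$. Also $|n\cdot W_{l+1}|\le3\tau$ by (19). Thus $\|W_{l+1}\|\le C_2\tau$, with $C_2$ independent of $K$. Taking $K\ge C_2$ closes the induction.

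By (23), every iterate satisfies $0<r(w^k)\le2\tau$. Inequality (26) gives $\rho_l\to0$, exactly as in (15), so $r(w^k)\to0$. Finally, (20) gives $\|\nabla E(w^k)\|\ge c\tau$ for all $k$. This proves (8). □

**Proof of Theorem 3.5.** We use the induction of Dai (2011) and Wang, Wu, & Zurada (2011). Put $G_k=\|g_{i_k}(w^k)\|$, so that $\|d^0\|=G_0$. If $\|d^{k-1}\|\le2G_{k-1}$ and $G_{k-1}>0$, the modified coefficient satisfies

$$
\|\beta_kd^{k-1}\|\le\frac{G_kL\alpha_{k-1}\|d^{k-1}\|^2}{G_{k-1}^2}\le4L\alpha_{k-1}G_k\le G_k .
$$

If $G_{k-1}=0$, the left side is zero. Hence $\|d^k\|\le2G_k$ for all $k$, and $d^k=-g_{i_k}(w^k)+O(\alpha_{k-1})$.

Write $e_m=\|\nabla E(w^{mJ})\|$. Adding the steps of one cycle and applying Taylor's inequality gives, for $m\ge1$,

$$
E(w^{(m+1)J})\le E(w^{mJ})-\eta_me_m^2+C(\eta_m^2+\eta_{m-1}^2).
$$

Since $E\ge0$, the values $E(w^{mJ})$ converge and $\sum\eta_me_m^2<\infty$. We also have $|e_{m+1}-e_m|\le C\eta_m$. Under our conditions on $\eta_m$, these two properties imply $e_m\to0$ (Wang, Wu, & Zurada, 2011, Lemma 4.5). The weights move by $O(\eta_m)$ within cycle $m$, so both conclusions extend to the full sequence. □

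## 5. Conclusion

In incremental PRP learning, a nearly fitted sample pushes the weights away from the surface on which it would be fitted exactly. At distances comparable to the learning rate, this push is as strong as the gradient, however small the learning rate is. CCG can therefore slide along the surface and stop at a stationary point of a reweighted error. For one exactly fitted sample, the endpoints $-1/4$ and $\lambda^*$ of the trapping range are sharp.

Such traps occur with non-vanishing probability in large random training sets, and walls can also stop ACCG under all sample orders. Normalizing the coefficient by the gradient actually used in the preceding step removes the effect.
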